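# Hiding Wasserstein over Wasserstein Gaps from Quantile Grids via Digital Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-sliced Wasserstein (DSW) distance is a fast substitute for the Wasserstein over Wasserstein (WoW) distance, and it is a metric on batches of point clouds. Its estimator, however, evaluates quantile functions only on a grid. We show that the resulting loss does not vanish uniformly as the grid is refined. For the uniform grid of any mesh $1/R$, we construct two batches of $O(R^{18})$ clouds of $O(R^3)$ points in the unit disk, with repetitions allowed. Their WoW distance is at least an absolute constant $\delta_0>0$, yet the estimator is exactly zero for every choice of its random projections. Conversely, if the estimator vanishes almost surely for two batches of $N$ clouds in the unit ball of $\mathbb R^d$, their WoW distance is $O_d(\log(2N)/\log R)$. For $d\ge2$ and each fixed $N\ge4$, the order $1/\log R$ is attained by clouds of $O(R\log R)$ points. Consequently, for fixed $d\geq 2$ and fixed accuracy below $\delta_0$, the grid size needed for $N$ clouds of $n$ points lies between two powers of $\min(N,n)$, up to constant factors. We do not determine the optimal exponents.

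## 1 Introduction

Collections of shapes, images or texts are naturally modelled as measures over measures, or *meta-measures*. Optimal transport compares them through the Wasserstein over Wasserstein (WoW) distance (Bonet et al., 2025b), at the price of one transport problem per pair of inner measures. Cheaper substitutes are based on moments (Nguyen et al., 2025), Busemann functions (Bonet et al., 2025a) and random test functions (Akbari et al., 2026).

The double-sliced Wasserstein (DSW) distance of Piening & Beinert (2026) is based on quantile functions. Their Theorem 4.1 shows that DSW is a metric on batches of point clouds. For fixed batch size $N$ and cloud size $n$ on a compact domain, it also defines the same convergence as WoW. Kornhardt et al. (2026) have since bounded its sampling and Monte Carlo errors and applied it to language models.

The estimator of Piening & Beinert contains a further approximation: quantile functions are evaluated only at the knots of a quadrature rule. This loses information, but the loss appears harmless. Two measures on $[-1,1]$ with the same quantiles on a grid of mesh $1/R$ are within $2/R$ in the 1-Wasserstein distance. For single clouds, the quantitative Cramér–Wold theorem of Bobkov & Götze (2024) then bounds the 2-Wasserstein distance by $O(R^{-1/(d+2)})$.

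For batches, the matching between clouds may change with the projection direction, so a given pair is compared only on part of the sphere. Such limited-angle problems are severely ill-conditioned (Davison, 1983), and Cholaquidis (2026) proves that their optimal Wasserstein modulus is logarithmic. This suggests an error that decays slowly in $R$.

In this paper, we show that the worst-case error over all batches does not decay at all. Thus the metric property of DSW does not extend to its estimator, even approximately, unless the grid grows with the data. Our contributions are the following:

- For every $R$, we construct planar batches of polynomial size whose WoW distance exceeds an absolute constant and on which the estimator vanishes identically.
- We prove that a grid of size polynomial in $N$ suffices for any fixed accuracy and dimension. For fixed $N\ge4$, $d\geq2$ and sufficiently large clouds, the largest undetected distance has exact order $1/\log R$.
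- We show that $R$ moments behave differently from $R$ quantiles. Exact agreement of moments forces a WoW distance of $O_d(1/R)$ for every batch size.

## 2 Double-Sliced Wasserstein Distances

Let $B$ be the closed unit ball of $\mathbb R^d$, where $d\ge2$, and let $\mathrm W$ be the 2-Wasserstein distance on $\mathcal P(B)$. A *cloud* is a measure $\mu=\frac1n\sum_{k=1}^n\delta_{x_k}$ with $x_k\in B$. A *batch* is a meta-measure $\boldsymbol\mu=\frac1N\sum_{i=1}^N\delta_{\mu_i}$ of $N$ clouds, written $\boldsymbol\mu\in\mathcal P_{\mathrm e}^N(\mathcal P_{\mathrm e}^n(B))$. Points and clouds may be repeated. The WoW distance is

$$
\mathbf W^2(\boldsymbol\mu,\boldsymbol\nu)=\min_{\tau}\frac1N\sum_{i=1}^N\mathrm W^2(\mu_i,\nu_{\tau(i)}),
$$

where $\tau$ ranges over permutations.

For $\theta\in\mathbb S^{d-1}$, let $Q_{\theta,\mu}$ be the quantile function of the image of $\mu$ under $x\mapsto\langle\theta,x\rangle$. Thus $Q_{\theta,\mu}(t)$ is the order statistic of rank $\max(1,\lceil nt\rceil)$ among the projected points. DSW maps each cloud to the number $\int_0^1Q_{\theta,\mu}(t)g(t)\,dt$, where $\theta$ is uniform and $g$ is an independent Gaussian process. It then takes the root mean square of the Wasserstein distance between the two resulting lists of $N$ numbers.

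The *DSW estimator* draws finitely many pairs $(\theta,g)$ and replaces the integral by

$$
\sum_{r=0}^R w_r\,Q_{\theta,\mu}(t_r)\,g(t_r),\qquad t_r=r/R .
$$

We assume that $w_r>0$ and that $(g(t_r))_r$ is nondegenerate. This holds for the trapezoidal weights and the Gaussian kernel used by Piening & Beinert.

We call two batches *$R$-indistinguishable* if, for every $\theta$, the two lists of vectors

$$
\bigl(Q_{\theta,\mu_i}(t_r)\bigr)_{r=0}^R\quad(i=1,\dots,N)
\qquad\text{and}\qquad
\bigl(Q_{\theta,\nu_i}(t_r)\bigr)_{r=0}^R\quad(i=1,\dots,N)
$$

agree up to order. In this case, the estimator is zero for every draw. Conversely, suppose that it is zero almost surely. The Cramér–Wold theorem in $\mathbb R^{R+1}$ shows that the lists agree for almost every $\theta$, and hence for every $\theta$ by continuity. The largest distance that the estimator can miss entirely is therefore the *blind radius*

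$$
\rho(N,n,R):=\sup\bigl\{\mathbf W(\boldsymbol\mu,\boldsymbol\nu)\ :\ \boldsymbol\mu,\boldsymbol\nu\in\mathcal P_{\mathrm e}^N(\mathcal P_{\mathrm e}^n(B))\text{ are $R$-indistinguishable}\bigr\}.
$$

Throughout, $c$ and $C$ denote positive absolute constants, and $C_d$ depends only on $d$.

## 3 Resolving Wasserstein over Wasserstein on a Quantile Grid

### 3.1 Hiding a Constant Gap

Our main result is a lower bound that does not decay with $R$.

**Theorem 3.1.** *There are absolute constants $\delta_0,C>0$ such that*

$$
\rho(N,n,R)\ge\delta_0\qquad\text{for all } R\ge1,\quad N\ge CR^{18},\quad n\ge CR^3 .
$$

In particular, the estimator, used as a loss, can have a global minimizer at WoW distance at least $\delta_0$ from its target. Changing the kernel or the weights, or drawing more projections, does not help. The examples also survive the usual linear interpolation between neighbouring order statistics.

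The proof is given in Appendices A and B. The difficulty is that, as $\theta$ varies, a quantile of a cloud follows the projection of an individual point, and so reveals that point exactly. We arrange for the knots to follow points of negligible total mass, placed on two fixed rows. These rows steer the quantiles along *digital lines*, which are the rounded versions of straight lines. The heavy points lie between the knots and are not read.

For any one direction, a digital line shows only its position and whether it is currently rising. We find two macroscopically different lists of pairs of digital lines for which this information agrees exactly. This covers an arc of directions, and a parity construction covers the rest.

### 3.2 Bounding the Blind Radius

Polynomially large batches are necessary for Theorem 3.1.

**Theorem 3.2.** *For all $N,n\ge1$ and $R\ge2$,*

$$
\rho(N,n,R)\le C_d\,\frac{\log(2N)}{\log R}.
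$$

*Moreover, $\rho(N,n,R)=0$ if $R\ge n$.*

The proof, in Appendix D, reduces the claim to a limited-angle estimate on a set of directions of measure at least $N^{-2}$. We then follow the Remez and smoothing argument of Cholaquidis (2026). His bound, for the 1-Wasserstein distance, would give a factor $N^2$ here. Truncating the moment series reduces this factor to $\log(2N)$.

The dependence on $R$ is optimal already for four clouds. This holds even when the clouds are only logarithmically larger than the grid, as shown in Appendix C.

**Theorem 3.3.** *For $R\ge2$, $N\ge4$ and $n\ge CR\log R$, we have $\rho(N,n,R)\ge c/\log R$.*

Theorems 3.1 and 3.2 immediately bound the required grid size from both sides.

**Corollary 3.4.** *For $0<\delta<\delta_0$, the smallest $R$ with $\rho(N,n,R)\le\delta$ satisfies*

$$
c\,\min\bigl(N^{1/18},\,n^{1/3}\bigr)\ \le\ R\ \le\ \min\bigl((2N)^{C_d/\delta},\,n\bigr).
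$$

### 3.3 Comparing Quantiles with Moments

DSW was introduced as an alternative to slicing with finitely many moments (Nguyen et al., 2025). Moments are polynomials in $\theta$, so they cannot agree on an open set of directions without agreeing everywhere. This removes the dependence on the batch size, see Appendix D.

**Proposition 3.5.** *Let $\boldsymbol\mu,\boldsymbol\nu\in\mathcal P_{\mathrm e}^N(\mathcal P_{\mathrm e}^n(B))$. Suppose that, for every $\theta$, their lists of moment vectors $\bigl(\int\langle\theta,x\rangle^j\,d\mu\bigr)_{j=1}^R$ agree up to order. Then $\mathbf W(\boldsymbol\mu,\boldsymbol\nu)\le C_d/R$.*

This comparison concerns exact agreement. It makes no claim about the numerical stability of high moments.

## 4 Conclusion

No fixed uniform grid allows the DSW estimator to detect every WoW gap of size $\delta_0$. A grid that grows polynomially in $\min(N,n)$ is necessary, and it is also sufficient. These are worst-case statements, and they are compatible with the good performance that Piening & Beinert observe on small grids. We have not optimized $\delta_0$. The optimal exponents in Corollary 3.4 remain open, as does the order of the blind radius for $N=2,3$.

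## A From an Arc to All Directions

Both lower bounds use the following reduction. Since $\rho(N,n,R)\ge\rho(N,n,R_0R)$ for every positive integer $R_0$, it suffices to prove them for large $R$.

Put $\ell_r=\lfloor rn/R\rfloor$ and $n'=\lfloor n/3\rfloor$. An integer $i\in\{1,\dots,n\}$ is a *grid rank* if

$$
rn/R-1\le i\le rn/R+2\qquad\text{for some }r\in\{0,\dots,R\}.
$$

In that case, $\ell_r-1\le i\le\ell_r+2$. The grid ranks include all ranks read by the estimator, and they are invariant under $i\mapsto n+1-i$.

A *cluster* is a multiset of $n'$ points in the planar disk of radius $1/4$ about the origin. Its *reading* in a direction is the vector of its projected order statistics at the grid ranks $i\le n'$. Two lists $\mathcal C^+,\mathcal C^-$ of $N_1$ clusters are *twins* if their readings agree up to order in every direction $(1,v)$ with $|v|\le1$.

Let $\theta_1,\theta_2,\theta_3\in\mathbb R^2\subset\mathbb R^d$ be unit vectors at mutual angles $2\pi/3$. Three clusters $C_1,C_2,C_3$ define a cloud in $B$ as follows. Rotate $C_j$ so that its first axis points along $\theta_j$, translate it by $-\frac23\theta_j$, and add $n-3n'$ points at the origin. Let $\boldsymbol\mu^\pm$ be the batch of all $4N_1^3$ clouds with

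$$
C_j\in\mathcal C^{s_j},\qquad s_j\in\{+,-\},\qquad s_1s_2s_3=\pm .
$$

This is the parity construction behind the switching components of discrete tomography (Lorentz, 1949).

We write $\mathbf W_1\le\mathbf W$ for the 1-Wasserstein distance between meta-measures with ground metric $\mathrm W$.

**Lemma A.1.** *If $\mathcal C^+,\mathcal C^-$ are twins and $N\ge4N_1^3$, then $\rho(N,n,R)\ge\frac12\mathbf W_1(\boldsymbol\mu^+,\boldsymbol\mu^-)$.*

*Proof.* Let $\theta$ be a planar unit vector within angle $\pi/6$ of $\theta_j$. The $j$th cluster projects to values at most $-1/\sqrt3+1/4<-1/4$. All other points project to values at least $-1/4$. The order statistics at the grid ranks are therefore determined by the reading of $C_j$ and by the other two clusters.

Choose a bijection $\mathcal C^+\to\mathcal C^-$ that preserves this reading. Applying it, or its inverse, to $C_j$ flips $s_j$ and matches the two batches. By the symmetry of the grid ranks, the same matching works for $-\theta$. These six arcs cover the circle. For $d>2$, only the planar component of $\theta$ matters. Hence $\boldsymbol\mu^+$ and $\boldsymbol\mu^-$ are $R$-indistinguishable.

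To reach size $N$, repeat both batches $\lfloor N/(4N_1^3)\rfloor$ times and fill them with copies of a common cloud. This multiplies the signed measure $\boldsymbol\mu^+-\boldsymbol\mu^-$ by at least $1/2$. By Kantorovich duality, it multiplies $\mathbf W_1$ by the same factor. ∎

## B Hiding a Constant Gap

Let $R$ be large, $n\ge10R^3$ and $L=\lfloor R/10\rfloor$. We first work with the projections

$$
(x,y)\mapsto x+uy,\qquad u\in[0,L],
$$

and rescale afterwards.

### B.1 Steering Quantiles along Digital Lines

Let $|a|\le3L$ and $0<b<1$, and suppose that $a+bu\notin\mathbb Z$ for $u=0,\dots,L$. The associated *digital line* is defined by $\gamma(u)=\lfloor a+bu\rfloor$ at these integers and by linear interpolation between them. Its steps have slope $0$ or $1$, and

$$
a+bu-1<\gamma(u)<a+bu\qquad(0\le u\le L).\tag{1}
$$

We need a form of the classical rational representation of digital lines (Dorst & Smeulders, 1984).

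**Lemma B.1.** *Every digital line satisfies (1) with parameters $(s/q,p/q)$, where $s,p,q$ are even integers and $0<p<q\le6L$. Moreover, $|s/q-a|<1$ and $|p/q-b|<2/L$.*

*Proof.* Consider the polygon of all $(a',b')$ with

$$
0\le b'\le1,\qquad \gamma(u)\le a'+b'u\le\gamma(u)+1\quad(u=0,\dots,L).
$$

It is compact and contains $(a,b)$ in its interior. Each vertex solves two integer equations whose determinant is nonzero and at most $L$ in absolute value. Its coordinates therefore have a common denominator at most $L$.

Take three vertices, add their numerators, and add their denominators. The result is a strict convex combination of the three vertices. It is thus an interior point with denominator at most $3L$. Double its numerators and denominator. The last two bounds follow from (1) at $u=0$ and $u=L$. ∎

Put $J=10L$. The *comb* of $\gamma$ with starting index $r$ consists of the following points:

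- the *light points* $(j,0)$ with multiplicity $q-p$ and $(j,1)$ with multiplicity $p$, for integers $|j|\le J$;
- the *heavy points* $(s/q+k,\,p/q)$ with multiplicity $\ell_{r+k+1}-\ell_{r+k}-q$, for $k=0,\dots,L-1$.

All multiplicities are positive, since consecutive $\ell_r$ differ by at least $9R^2$. All projections of the comb lie in $[-10L,11L]$.

**Lemma B.2.** *Suppose that a comb is part of a multiset whose other points always project outside $[-10L,11L]$, with exactly $\ell_r-qJ-s$ of them to the left. Then, for all $u\in[0,L]$ and $k=0,\dots,L$, the order statistics of ranks $\ell_{r+k}-1,\dots,\ell_{r+k}+2$ equal $\gamma(u)+k$.*

*Proof.* By continuity, we may assume $u=m+\tau$ with $m$ an integer and $0<\tau<1$. Put $i=\gamma(m)+k$. Both $i$ and $i-m$ lie in $[-J,J]$. The number of light points that project strictly to the left of $i$ is therefore

$$
A=(q-p)(i+J)+p(i-m+J)=q(i+J)-pm .
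$$

They are followed by $q-p$ light points at $i$ and then by $p$ light points at $i+\tau$.

Put $y=qJ+s+qk$. By (1),

$$
y-A=s+pm-q\gamma(m)\in(0,q).
$$

Applying (1) at $m+1$, we find $y-A<q-p$ if $\gamma(m+1)=\gamma(m)$, and $y-A>q-p$ otherwise. In the first case, $\gamma(u)+k=i$. In the second, $\gamma(u)+k=i+\tau$.

In both cases, the light points at $\gamma(u)+k$ have ranks $A'+1,\dots,A''$ among all light points, where $A'<y<A''$. The numbers $A'$, $y$ and $A''$ are even. Hence these ranks include $y-1,\dots,y+2$.

By (1), the first $k$ heavy locations project strictly to the left of $\gamma(u)+k$, and the others strictly to the right. The heavy points and the points outside the comb thus increase these ranks by

$$
(\ell_{r+k}-\ell_r-qk)+(\ell_r-qJ-s)=\ell_{r+k}-y .\qquad∎
$$

We now associate a cluster $C(\gamma_1,\gamma_2)$ with each pair of digital lines. Take the comb of $\gamma_1$ with starting index $1$. Take the comb of $\gamma_2$ with starting index $L+2$, and translate it by $(40L,0)$. Add filler points at

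$$
(-20L,0),\qquad(20L,0),\qquad(60L,0).
$$

Choose their multiplicities so that each comb has the number of points to its left required by Lemma B.2, and so that the total is $n'$.

This is possible. A comb has $q(2J+1)\le2R^2$ light points, so it occupies only ranks within $2R^2$ of $[\ell_r,\ell_{r+L}]$. Consecutive $\ell_r$ differ by at least $9R^2$, and $\ell_{2L+3}\le n'$. The same bounds show that the grid ranks with $r=0$ fall on the first filler, and that those with $r\ge2L+3$, up to $n'$, fall on the last.

Finally, apply the linear map

$$
(x,y)\mapsto\tfrac1{500}\,(2x/L+y,\ y).
$$

The image lies in the disk of radius $1/4$. Its projection in direction $(1,v)$ is a fixed positive multiple of $x+uy$, where $u=L(1+v)/2$. By Lemma B.2,

$$
\text{the reading of }C(\gamma_1,\gamma_2)\text{ in direction }(1,v)\text{ depends only on }\bigl(\gamma_1(u),\gamma_2(u)\bigr).\tag{2}
$$

### B.2 Matching Lists of Digital Lines

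Almost every $z=(A_1,b_1,A_2,b_2)\in(0,1)^4$ *generates* a pair of digital lines, with parameters $(LA_1,b_1)$ and $(LA_2,b_2)$.

**Lemma B.3.** *There are distinct probability measures $\lambda^+,\lambda^-$ on $[0,1]^4$ with the following property. For every $\varepsilon>0$ and all sufficiently large $L$, there are an integer $M\le C_\varepsilon L^6$ and two equally long lists $\Gamma^+,\Gamma^-$ of pairs of digital lines such that:*

1. *For every $u\in[0,L]$, the two lists of values $(\gamma_1(u),\gamma_2(u))$ agree up to order.*
2. *The list $\Gamma^\pm$ consists of $M$ generated pairs and at most $\varepsilon M$ further pairs. The empirical law of the $M$ generating parameters is within Wasserstein distance $\varepsilon$ of $\lambda^\pm$.*

*Proof.* **Step 1: Reduction to linear conditions.** For $u\in\{0,\dots,L\}$ and $i\in\mathbb Z$, put

$$
X_{u,i}(\gamma)=\mathbf 1\{\gamma(u)\ge i\}.
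$$

Since all steps are $0$ or $1$,

$$
\begin{aligned}
\mathbf 1\{\gamma(m)=i,\ \gamma(m+1)=i\}&=X_{m,i}-X_{m+1,i+1},\\
\mathbf 1\{\gamma(m)=i,\ \gamma(m+1)=i+1\}&=X_{m+1,i+1}-X_{m,i+1}.
\end{aligned}
$$

Suppose that

$$
\sum_{\Gamma^+}X_{u,i}(\gamma_1)X_{u',i'}(\gamma_2)=\sum_{\Gamma^-}X_{u,i}(\gamma_1)X_{u',i'}(\gamma_2)
\qquad\text{for all }i,i'\in\mathbb Z,\ |u-u'|\le1 .\tag{3}
$$

Then the restrictions of the two lists to each interval $[m,m+1]$ agree up to order. It therefore suffices to establish (3) in place of assertion 1.

**Step 2: A solution in expectation.** We apply a differential operator that annihilates the observed functions to a bump function. This is a standard source of Cramér–Wold counterexamples, see Cuesta-Albertos et al. (2007). Put

$$
\Box_\sigma=\partial_{A_1}\partial_{b_2}-\partial_{A_2}\partial_{b_1}-\sigma\,\partial_{A_1}\partial_{A_2}.
$$

For $\sigma=0$, this is the ultrahyperbolic operator of John (1938). For every smooth $f$,

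$$
\Box_{v'-v}\bigl[f(A_1+vb_1,\ A_2+v'b_2)\bigr]=0 .\tag{4}
$$

Fix a nonzero real $\psi\in C_c^\infty((0,1)^4)$ and set

$$
\Psi_L=\Box_{-1/L}\,\Box_0\,\Box_{1/L}\,\psi .
$$

These functions have integral zero and converge uniformly to $\Box_0^3\psi$. The limit is nonzero, because its Fourier transform is the product of a nonzero polynomial and a nonzero entire function.

Let $\lambda_L^\pm$ and $\lambda^\pm$ be the normalized positive and negative parts of $\Psi_L$ and $\Box_0^3\psi$, respectively. Then $\lambda^+\ne\lambda^-$, and $\lambda_L^\pm\to\lambda^\pm$ in total variation. By (4) and integration by parts, the vector $(A_1+vb_1,\,A_2+v'b_2)$ has the same law under $\lambda_L^+$ and $\lambda_L^-$ whenever $v'-v\in\{0,\pm1/L\}$.

Draw $M$ independent parameters from each of $\lambda_L^\pm$, and let $\Gamma_0^\pm$ be the lists they generate. Taking $v=u/L$ and $v'=u'/L$, we see that these lists satisfy (3) in expectation.

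**Step 3: Exact correction.** Regard $X(\gamma)$ as a vector indexed by $\{0,\dots,L\}\times\mathbb Z$, with unit vectors $e_{u,i}$. Put $e_0=X(\zeta)$, where $\zeta\equiv0$ is the digital line with parameters $(1/3,1/(3L))$. Also put $X_0\equiv1$ and

$$
I=\{0\}\cup\bigl(\{0,\dots,L\}\times\{1,\dots,2L\}\bigr).
$$

A generated line takes values in $[0,2L)$, so $X(\gamma)=\sum_{\alpha\in I}X_\alpha(\gamma)\,e_\alpha$. Consequently,

$$
\Bigl(\sum_{\Gamma_0^+}-\sum_{\Gamma_0^-}\Bigr)X(\gamma_1)\otimes X(\gamma_2)=\sum_{\alpha,\beta\in I}D_{\alpha\beta}\,e_\alpha\otimes e_\beta,
\tag{5}
$$

where

$$
D_{\alpha\beta}=\Bigl(\sum_{\Gamma_0^+}-\sum_{\Gamma_0^-}\Bigr)X_\alpha(\gamma_1)X_\beta(\gamma_2)\in\mathbb Z,\qquad D_{00}=0 .
$$

Call $(\alpha,\beta)$ *far* if $\alpha=(u,i)$ and $\beta=(u',i')$ with $|u-u'|>1$, and *near* otherwise. The far terms in (5) do not affect (3). There are $O(L^3)$ near pairs. For each of them, $D_{\alpha\beta}$ has mean zero by Step 2 and variance at most $M$. By Markov's inequality, with probability at least $1/2$,

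$$
\sum_{\text{near}}|D_{\alpha\beta}|\le CL^3\sqrt M .\tag{6}
$$

For $(u,i)\in I$, take the line of slope $1/\sqrt2$ through $(u,i)$. It meets no other lattice point. Shifting it slightly up and down gives two digital lines $\gamma',\gamma''$ with

$$
X(\gamma')-X(\gamma'')=e_{u,i}.
$$

Hence every $e_\alpha\otimes e_\beta$ with $(\alpha,\beta)\ne(0,0)$ is a signed sum of at most four tensors $X(\gamma_1)\otimes X(\gamma_2)$, with equally many of each sign.

Expand the near part of (5) in this way. Append the pairs with a positive sign to $\Gamma_0^-$ and those with a negative sign to $\Gamma_0^+$. The resulting lists have equal length and satisfy (3) exactly.

By (6), at most $4CL^3\sqrt M$ pairs were appended. This is at most $\varepsilon M$ for $M=\lceil(4C/\varepsilon)^2L^6\rceil$. Finally, empirical measures on a cube converge in probability in Wasserstein distance, uniformly over the underlying law. For large $L$, both empirical laws are therefore within $\varepsilon$ of $\lambda^\pm$ with probability greater than $1/2$. Some outcome satisfies this and (6) simultaneously. ∎

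### B.3 Proof of Theorem 3.1

By (2) and Lemma B.3, the lists

$$
\mathcal C^\pm=\bigl(C(\gamma_1,\gamma_2)\bigr)_{(\gamma_1,\gamma_2)\in\Gamma^\pm}
$$

are twins of length $N_1=O_\varepsilon(R^6)$. It remains to separate the batches $\boldsymbol\mu^\pm$ of Appendix A.

Give each point mass $1/n$, and use the coordinates $(x/L,y)$. Each heavy location has mass $(1+o(1))/R$. The light points and the first two fillers have total mass $O(1/R)$. By Lemma B.1, the cluster generated by $z=(A_1,b_1,A_2,b_2)$ therefore converges, as $R\to\infty$, to

$$
\tfrac1{10}\,\mathrm{Unif}\bigl([A_1,A_1+1]\times\{b_1\}\bigr)
+\tfrac1{10}\,\mathrm{Unif}\bigl([A_2+40,A_2+41]\times\{b_2\}\bigr)
+\tfrac2{15}\,\delta_{(60,0)} .
$$

The convergence is uniform in $z$ and in $n\ge10R^3$, and the limit determines $z$. Hence there is a fixed continuous injection $\Phi\colon[0,1]^{12}\to\mathcal P(B)$ such that the cloud generated by $(z_1,z_2,z_3)$ is within $o(1)$ of $\Phi(z_1,z_2,z_3)$ in $\mathrm W$, uniformly.

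Put

$$
\Lambda^\pm=\frac14\sum_{s_1s_2s_3=\pm}\lambda^{s_1}\otimes\lambda^{s_2}\otimes\lambda^{s_3}.
$$

Then $\Lambda^+-\Lambda^-=\frac14(\lambda^+-\lambda^-)^{\otimes3}\ne0$. Since $\Phi$ is a homeomorphism onto its image,

$$
4\delta_0:=\mathbf W_1(\Phi_\sharp\Lambda^+,\Phi_\sharp\Lambda^-)>0 .
$$

All measures involved are planar, so $\delta_0$ is an absolute constant.

All but a fraction $3\varepsilon$ of the clouds in $\boldsymbol\mu^\pm$ consist of three generated clusters. The empirical law of their parameters is within $3\varepsilon$ of $\Lambda^\pm$. By the uniform continuity of $\Phi$, we can fix $\varepsilon$ so that $\mathbf W_1(\boldsymbol\mu^\pm,\Phi_\sharp\Lambda^\pm)\le\delta_0$ for all large $R$. Then $\mathbf W_1(\boldsymbol\mu^+,\boldsymbol\mu^-)\ge2\delta_0$. Since $4N_1^3=O(R^{18})$, Lemma A.1 completes the proof. ∎

## C Hiding a Logarithmic Gap with Four Clouds

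Oscillations that are exponentially small in an arc of projections are familiar from limited-angle tomography (Davison, 1983; Cholaquidis, 2026). We make such an oscillation exactly invisible by placing common atoms at the knots.

*Proof of Theorem 3.3.* Let $R$ be large, and put

$$
k=\lceil\log_2R\rceil,\qquad K=8k,\qquad\Delta=n/R,\qquad\omega=\lfloor n/(200K)\rfloor .
$$

The assumption on $n$ allows us to take $\Delta\ge100K$.

Let $\beta$ be the $k$-fold convolution of the uniform density on $[-\frac1{4k},\frac1{4k}]$. Set

$$
\chi=\mathbf 1_{[-3/4,\,3/4]}*\beta,\qquad\varphi=(\tfrac12-|\cdot|)_+*\beta .
$$

Both functions are supported in $[-1,1]$, and their weak derivatives of order $l\le k$ are bounded by $(4k)^l$. Moreover, $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$, while $|\varphi'|\le1$ and $\int\varphi=\frac14$.

**The rows.** For integers $|j|\le K$, the function

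$$
H_j^\pm(x)=\omega\bigl(x+3\pm(-1)^j\chi(j/K)\,\varphi(x)\bigr)
$$

is nondecreasing on $[-3,3]$, from $0$ to $6\omega$. We put $6\omega$ points of $C^\pm$ on the row $[-3,3]\times\{j/K\}$, so that exactly $\lfloor H_j^\pm(x)\rfloor$ of them have abscissa at most $x$.

Fix $|v|\le1$, and count the points with $x+vy\le t$. For $|t|>2$, the counts of $C^+$ and $C^-$ agree. For $|t|\le2$, they are within $2K+1$ of

$$
\omega(2K+1)(t+3)\ \pm\ \omega\sum_{j\in\mathbb Z}(-1)^jf(j/K),\qquad f(y)=\chi(y)\,\varphi(t-vy).
$$

The Leibniz rule gives $|f^{(k)}|\le K^k$. The $k$th differences of the sequence $f(j/K)$ are thus bounded by $1$, and at most $3K$ of them are nonzero. Taking a difference multiplies an alternating sum by $-2$. Hence the alternating sum above is at most $3K2^{-k}\le3K/R$ in absolute value. Both counts are therefore within

$$
3\Delta/200+2K+1\le\Delta/8
$$

of $\omega(2K+1)(t+3)$.

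**The common atoms.** We add the same points on $[-2,2]\times\{0\}$ to both clusters, so that

$$
H(t):=\omega(2K+1)(t+3)+\#\{\text{added points with abscissa}\le t\}
$$

lies in $\Delta\bigl(\mathbb Z+[\frac14,\frac34]\bigr)$ for all $|t|\le2$. First add at most $\Delta+1$ points at $-2$, so that $H(-2)\in\Delta(\mathbb Z+[\frac14,\frac12])$. Then increase $t$, and add $\lceil\Delta/2\rceil$ points whenever $H$ reaches $\Delta(\mathbb Z+\frac34)$.

Between two of the latter additions, the linear term grows by at least $\Delta/2-1$. We therefore add at most $5\omega(2K+1)+2\Delta$ points. Including the rows, fewer than $n'$ points have been used. Put the remaining ones at $(5,0)$.

For $|t|\le2$, both counts now lie in a common interval $\Delta(r+[\frac18,\frac78])$, which contains no grid rank. For $|t|>2$, they are equal. Thus, for every $t$, one count reaches a given grid rank if and only if the other does. After scaling by $1/20$, the clusters $C^+$ and $C^-$ form twin lists of length one.

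**The gap.** In the unscaled coordinates, the function $T(x,y)=K^{-1}x\cos(\pi Ky)$ is $C$-Lipschitz on the disk of radius $5$. The abscissae in row $j$ sum to $18\omega-\int_{-3}^3\lfloor H_j^\pm\rfloor\,dx$. Hence

$$
\Bigl|\sum_{C^+}T-\sum_{C^-}T\Bigr|\ \ge\ \frac{\omega}{2K}\sum_j\chi(j/K)-18\ \ge\ \frac\omega2-18\ \ge\ \frac{cn}{K}.
$$

Any cloud of $\boldsymbol\mu^+$ differs from any cloud of $\boldsymbol\mu^-$ in at least one of its three clusters. Use the rescaled $T$ on the disk of that cluster, and zero on the other two disks and at the origin. This function has an absolute Lipschitz constant, so the two clouds are at distance at least $c/K$. Hence $\mathbf W_1(\boldsymbol\mu^+,\boldsymbol\mu^-)\ge c/\log R$, and Lemma A.1 applies with $N_1=1$. ∎

## D Upper Bounds

For $\mu,\nu\in\mathcal P(B)$, put

$$
m_j(\theta)=\int\langle\theta,x\rangle^j\,d(\mu-\nu)(x).
$$

This is a homogeneous polynomial of degree $j$. We use the Remez inequality of Brudnyi & Ganzburg (1973), in the spherical form of Cholaquidis (2026, Lemma 3.2). If $\Theta\subset\mathbb S^{d-1}$ has normalized surface measure at least $p>0$, every real homogeneous polynomial $P$ of degree $j$ satisfies

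$$
\sup_{\mathbb S^{d-1}}|P|\le(4d/p)^j\sup_\Theta|P|.\tag{7}
$$

**Lemma D.1.** *Let $k\geq1$. If $|m_j|\le4^{-k}$ on $\mathbb S^{d-1}$ for $j=1,\dots,k$, then $\mathrm W(\mu,\nu)\le C_d/k$.*

*Proof.* For $|\xi|\le k/6$, Taylor's formula gives

$$
|\widehat\mu(\xi)-\widehat\nu(\xi)|\le e^{k/6}4^{-k}+\frac{2\,(k/6)^{k+1}}{(k+1)!}\le3\cdot2^{-k}.
$$

Fix a Schwartz probability density $\kappa$ whose Fourier transform is supported in $\{|\xi|\le1/6\}$, and put $\kappa_k(x)=k^d\kappa(kx)$. Convolution with $\kappa_k$ moves each measure by at most $C_d/k$ in $\mathrm W$.

The function $h=(\mu-\nu)*\kappa_k$ satisfies $\|h\|_\infty\le C_dk^d2^{-k}$ by Fourier inversion. It also satisfies $\int|x|^3|h|\le C_d$. We apply the weighted total variation bound (Villani, 2009, Theorem 6.15) and split the integral at $|x|=k^2$:

$$
\mathrm W^2(\mu*\kappa_k,\nu*\kappa_k)\le2\int|x|^2|h|\,dx\le C_d\bigl(k^{3d+4}2^{-k}+k^{-2}\bigr)\le\frac{C_d}{k^2}.\qquad∎
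$$

*Proof of Theorem 3.2.* Let $\boldsymbol\mu,\boldsymbol\nu$ be $R$-indistinguishable. For each $\theta$, let $\tau_\theta$ be the first permutation, in a fixed order, that matches the two lists. This choice is measurable.

For uniform $\theta$, the matrix with entries $\mathbb P(\tau_\theta(i)=i')$ is doubly stochastic. By the theorems of Birkhoff and Carathéodory, it is a convex combination of at most $N^2$ permutation matrices. Hence there is one permutation $\tau$ such that every set

$$
\Theta_i=\{\theta:\tau_\theta(i)=\tau(i)\}
$$

has measure at least $N^{-2}$.

Consider the pair $\mu_i,\nu_{\tau(i)}$ and a direction $\theta\in\Theta_i$. On each grid interval, both quantile functions lie between the same two values. Their $L_1$ distance is therefore at most $2/R$, which gives $|m_j(\theta)|\le2j/R$. By (7),

$$
\sup_{\mathbb S^{d-1}}|m_j|\le(8dN^2)^j/R .
$$

Put $k=\lfloor\log R/\log(32dN^2)\rfloor$. If $k\ge1$, Lemma D.1 applies to every matched pair and gives $\mathbf W(\boldsymbol\mu,\boldsymbol\nu)\le C_d/k$. If $k=0$, the claimed bound follows from $\mathbf W\le2$.

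If $R\ge n$, the knots read every order statistic. All $m_j$ then vanish on $\Theta_i$, and hence everywhere by (7). Lemma D.1 applies for every $k$, so $\mathbf W(\boldsymbol\mu,\boldsymbol\nu)=0$. ∎

*Proof of Proposition 3.5.* Construct $\tau$ and $\Theta_i$ in the same way from the lists of moment vectors. For each matched pair, $m_1,\dots,m_R$ vanish on $\Theta_i$, and hence everywhere by (7). Apply Lemma D.1 with $k=R$. ∎
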